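# THE OPTIMAL RESIDUAL RATE FOR LIPSCHITZ QUASI-NONEXPANSIVE PSEUDOCONTRACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several methods for split equilibrium and hierarchical fixed point problems use a quasi-nonexpansive mapping $T$ with $I-T$ monotone, and add inertia to gain speed. We determine how much acceleration this class admits. Let $T$ be such a self-mapping of a closed convex subset of a Hilbert space, let it be $L$-Lipschitz with $L\ge2$, and start within distance $R$ of a fixed point. The smallest residual $\|x-Tx\|$ that $N$ evaluations can guarantee is, up to absolute constants,
$$R\min\{N^{-1/2},\ (\log L)^2/N\}.$$
The known accelerated bounds are linear in $L$. For Hölder mappings of any exponent in $(0,1)$, the optimal order is $(\log N)^2/N$. The upper bounds rest on a restarted Halpern iteration and extend to monotone inclusions. The lower bounds hold for all deterministic and randomized methods, on the positive cone of $\ell_2$.

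*Key words and phrases.* Quasi-nonexpansive mapping, pseudocontraction, Halpern iteration, inertia, oracle complexity, Hilbert space.

2020 *Mathematics Subject Classification.* Primary: 47H09. Secondary: 47H05, 47J25, 90C60.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We call a mapping $T:C\to H$

(i) *$L$-Lipschitz*, if $\|Tx-Ty\|\le L\|x-y\|$ on $C$, and *nonexpansive* when $L=1$;

(ii) *quasi-nonexpansive*, if $Fix(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in Fix(T)$;

(iii) *pseudocontractive*, if $I-T$ is monotone.

A nonexpansive mapping with a fixed point satisfies (ii) and (iii), but the class they define is much larger. For example, let $\varphi$ be convex and differentiable with
$$\varphi(x)-\min\varphi\le\tfrac12\operatorname{dist}(x,\arg\min\varphi)^2,$$
as in [11]. Then $T=I-\nabla\varphi$ satisfies (iii), and (ii) follows by testing the gradient inequality at $p+\nabla\varphi(x)$. The Lipschitz constant of $T$ can be arbitrarily large.

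Let $M$ be a maximal monotone operator with domain $D(M)\subset C$ and resolvent $J_M=(I+M)^{-1}$. We consider the problem of finding $x\in C$ such that
$$x=J_MTx,\qquad\text{that is,}\qquad 0\in (I-T)x+Mx. \tag{1.1}$$
Its solution set is denoted by $\Gamma$ and its residual by $r(x)=\|x-J_MTx\|$. If $T:C\to C$ and $M$ is the normal cone $N_C$, then $\Gamma=Fix(T)$ and $r(x)=\|x-Tx\|$. If $M=N_{Fix(S)}$ with $S$ nonexpansive, then (1.1) is the hierarchical fixed point problem of Moudafi and Maingé [14].

Following Alansari et al. [2], Oyewole and Mewomo [16] studied a split equilibrium and hierarchical fixed point problem in which $T$ satisfies (ii) and (iii). They introduced an inertial step to accelerate their method, but gave no rate. This raises the question whether mappings of this class can be accelerated at all.

Let $R$ be the initial distance to a solution and $N$ the number of evaluations of $T$. The following rates are known.

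- For nonexpansive $T$, Halpern's iteration [12] gives the residual $2R/(N+1)$ [13], and this is optimal [17].
- Under (ii) alone, Mann's iteration gives $O(R/\sqrt N)$ for the best iterate. See [1, 10], where the property is called star-cocoercivity.
- For $L$-Lipschitz pseudocontractions, anchored methods give $O(LR/N)$, which is optimal for that class [21]; see also [9].

The analysis of Halpern's iteration compares arbitrary pairs of points, and for this reason is not available under (ii); see the discussion in [1, Section 3.1]. To our knowledge, the best bound under (ii) and (iii) together was $O(R\min\{N^{-1/2},L/N\})$.

In this paper we show that, for $L\ge2$, the optimal order is
$$R\min\Big\{\frac1{\sqrt N},\ \frac{(\log L)^2}{N}\Big\}. \tag{1.2}$$
For $L=\sqrt N$, for instance, the rate improves from $N^{-1/2}$ to $(\log N)^2/N$. The latter is also the exact order for Hölder mappings of any exponent in $(0,1)$.

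Section 3 proves the upper bounds for (1.1), for a pseudocontraction satisfying $\|Tx-Tp\|\le\|x-p\|$ at one solution $p$. It also gives a strong convergence result and an application to split problems. Section 4 proves matching lower bounds for the fixed point problem on the positive cone of $\ell_2$. We do not prove the lower bounds for $C=H$.

Three ideas are borrowed. Solving a sequence of subproblems with geometrically growing regularization is due to Allen-Zhu [3]; see also [7, 8]. Bounding the size of the evaluations by an inequality at a solution is the self-bounding argument of learning theory [18]. Revealing one coordinate per query is the classical lower bound technique [6, 15]. What we add is a way to keep the self-bounding estimate effective at every scale (Lemma 3.1), and a logarithmic chain showing that the resulting factor $(\log L)^2$ is necessary (Example 4.1).

## 2. Preliminaries

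We write $A=I-T$ and $\mathcal A=A+M$, and $P_C$ for the metric projection onto $C$. We use the following standard facts from [4]. A monotone operator $\mathcal B$ is maximal if and only if $I+\mathcal B$ is onto. In that case:

- $\overline{D(\mathcal B)}$ is convex and the graph of $\mathcal B$ is closed;
- $J_{\lambda\mathcal B}$ is firmly nonexpansive for every $\lambda>0$;
- $J_{\lambda\mathcal B}x\to x$ as $\lambda\to0$, for $x\in\overline{D(\mathcal B)}$;
- $J_{\lambda\mathcal B}x\to P_{\mathcal B^{-1}(0)}x$ strongly as $\lambda\to\infty$, if $\mathcal B$ has a zero.

Expanding the square shows that $\|Tx-Tp\|\le\|x-p\|$ is equivalent to
$$\|Ax-Ap\|^2\le2\langle Ax-Ap,x-p\rangle. \tag{2.1}$$
If $g\in\mathcal Az$, then $z=J_M(Tz+g)$. Hence
$$r(x)\le\|g\|+\|x-z\|+\|Tx-Tz\|\quad\text{for all }x\in C. \tag{2.2}$$

**Definition 2.1.** A *method* knows $C$, $M$, the starting point and the constants of the class. It evaluates $T$ at adaptively chosen points of $C$ and outputs a point of $C$. It may be randomized. Only evaluations of $T$ are counted.

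The next lemma is classical. We include its short proof.

**Lemma 2.1.** *If $A:C\to H$ is continuous and monotone, then $\mathcal A$ is maximal monotone.*

*Proof.* Fix $c\in H$. The Debrunner–Flor theorem [5, Théorème 2.1] applies to any monotone operator whose domain lies in a closed convex set. Here it gives $x\in\overline{D(M)}$ with $\langle\eta+x-c,\xi-x\rangle\ge0$ whenever $\eta\in\mathcal A\xi$.

Put $w=c-x-Ax$ and $\xi_s=J_{sM}(x+sw)$. Then $w_s=w+(x-\xi_s)/s\in M\xi_s$, and $\xi_s\to x$ as $s\to0$. Taking $\eta=A\xi_s+w_s$ yields $\|\xi_s-x\|/s\le\|A\xi_s-Ax\|\to0$. Thus $w_s\to w$, so $w\in Mx$ and $c\in x+\mathcal Ax$. ∎

The following estimate shows that the errors of proximal steps add up in squares.

**Lemma 2.2.** *Let $\mathcal A$ be maximal monotone, $g\in\mathcal Az$, $c\in H$ and $\lambda>0$. Then $g'=(c-J_{\lambda\mathcal A}c)/\lambda$ satisfies*
$$\|g'\|^2\le\|g\|^2+\|c-z\|^2/\lambda^2 .$$

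*Proof.* With $e=(c-z)/\lambda$, monotonicity gives $\langle g'-g,e-g'\rangle\ge0$. Therefore
$$\|g'\|^2\le\langle g',g+e\rangle-\langle g,e\rangle\le\tfrac12\|g'\|^2+\tfrac12\|g\|^2+\tfrac12\|e\|^2.\qquad∎$$

**Lemma 2.3** (Tseng [20])**.** *Let $F:C\to H$ be $\mu$-strongly monotone and $\Lambda$-Lipschitz, and let $0\in Fz+Mz$. Suppose that $0<\eta\Lambda\le1/2$ and $\eta\mu\le3/8$. For $x\in C$ put*
$$y=J_{\eta M}(x-\eta Fx),\qquad x^+=P_C\big(y-\eta(Fy-Fx)\big). \tag{2.3}$$
*Then $\|x^+-z\|^2\le(1-\eta\mu)\|x-z\|^2$.*

*Proof.* Let $w=y-\eta(Fy-Fx)$. Then $x-w\in\eta(F+M)y$ and $\|w-y\|\le\frac12\|x-y\|$. Hence
$$\begin{aligned}\|w-z\|^2&=\|x-z\|^2-2\langle x-w,y-z\rangle-\|x-y\|^2+\|w-y\|^2\\&\le\|x-z\|^2-2\eta\mu\big(\|y-z\|^2+\|x-y\|^2\big)\le(1-\eta\mu)\|x-z\|^2.\end{aligned}$$
Projection onto $C$ does not increase the distance to $z\in C$. ∎

## 3. Main Result

In this section we assume:

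(A1) $T:C\to H$ is continuous and $A=I-T$ is monotone;

(A2) $M$ is maximal monotone and $D(M)\subset C$;

(A3) there is $p\in\Gamma$ such that $\|Tx-Tp\|\le\|x-p\|$ for all $x\in C$.

The starting point $c_0\in C$ satisfies $\|c_0-p\|\le R$. If $T:C\to C$ is quasi-nonexpansive and $M=N_C$, then (A3) holds at every $p\in\Gamma$. The algorithms do not use $R$.

**Algorithm 3.1.**

**Initialization.** Choose integers $n,K\ge1$. Put $\lambda_k=2^{-k}n/K$ for all $k\ge0$, and set $k=0$.

**Step 1.** Put $x_0=c_k$ and $\lambda=\lambda_k$. For $t=0,\dots,n-1$, put $s_t=2\lambda+t$ and compute
$$x_{t+1}=J_{\frac{\lambda}{s_t+1}M}\Big(\frac{c_k+(\lambda+t)x_t+\lambda Tx_t}{s_t+1}\Big). \tag{3.1}$$

**Step 2.** Put $c_{k+1}=x_n$ and increase $k$ by one. If $k<K$, return to Step 1. Otherwise output $c_K$.

*Remark 3.1.* The algorithm uses $Kn$ evaluations. For $T:C\to C$ and $M=N_C$, the argument of the resolvent lies in $C$, so no projection is needed. As for other Halpern schemes [19], subtracting consecutive steps then gives an inertial form:
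$$x_{t+1}=x_t+\frac{s_t-1}{s_t+1}(x_t-x_{t-1})-\frac{\lambda}{s_t+1}(Ax_t-Ax_{t-1}),\qquad t\ge1.$$
The inertial coefficient approaches $1$ as $t$ grows, whereas in [16] it tends to $0$.

For the analysis, put
$$z_k=J_{\lambda_k\mathcal A}c_k,\qquad G_k=\frac{\|c_k-z_k\|}{\lambda_k},\qquad\delta_k=\frac{\|c_{k+1}-z_k\|}{\lambda_k},\qquad\rho=\frac Rn .$$
These are well defined by Lemma 2.1, and $\mathcal Az_k$ contains a vector of norm $G_k$. Since $\lambda_{k+1}=\lambda_k/2$, Lemma 2.2 gives
$$G_{k+1}^2\le G_k^2+4\delta_k^2. \tag{3.2}$$

**Lemma 3.1.** *For $0\le k<K$ we have $\|c_{k+1}-p\|\le\|c_k-p\|$ and*
$$\delta_k^2\le28\rho G_k+64\rho^2. \tag{3.3}$$

*Proof.* We drop the index $k$ and put $\nu=2\lambda+n$. By induction, $\|c-p\|\le R$. Firm nonexpansiveness of $J_{\lambda\mathcal A}$ then gives $\|z-p\|\le R$ and $\lambda G\le R$. By (3.1), there is $v_{t+1}\in Mx_{t+1}$ with
$$(s_t+1)x_{t+1}+\lambda v_{t+1}=c+s_tx_t-\lambda Ax_t. \tag{3.4}$$

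*Comparison with $p$.* Put $a_t=Ax_t-Ap$ and $\eta_t=\lambda/s_t\le1/2$. Since $-Ap\in Mp$, monotonicity of $M$ and (3.4) give
$$(s_t+1)\|x_{t+1}-p\|\le\big\|(c-p)+s_t(x_t-p-\eta_ta_t)\big\|.$$
By (2.1),
$$\|x_t-p-\eta_ta_t\|^2\le\|x_t-p\|^2-\tfrac12\eta_t\|a_t\|^2.$$
Convexity of the squared norm therefore yields
$$(s_t+1)\|x_{t+1}-p\|^2\le\|c-p\|^2+s_t\|x_t-p\|^2-\tfrac\lambda2\|a_t\|^2 .$$
Summing over $t<n$, we get
$$\frac\lambda2\sum_{t<n}\|a_t\|^2\le\nu\big(\|c-p\|^2-\|x_n-p\|^2\big).$$
This proves the first assertion. The right side is at most $2\nu R\|c-x_n\|\le2\nu R\lambda(G+\delta)$. Hence
$$\sum_{t<n}\|a_t\|^2\le4\nu R(G+\delta). \tag{3.5}$$

*Comparison with $z$.* Write $c-z=\lambda(Az+v)$ with $v\in Mz$. By (3.4) and monotonicity of $M$,
$$(s_t+1)\|x_{t+1}-z\|\le\|s_t(x_t-z)-\lambda(Ax_t-Az)\|.$$
Square this inequality. The cross term is nonpositive because $A$ is monotone. Summing over $t<n$ and dividing by $\lambda^2$ gives
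$$\nu^2\delta^2\le4\lambda^2G^2+\sum_{t<n}\|Ax_t-Az\|^2. \tag{3.6}$$

We have $4\lambda^2G^2\le2\nu RG$. Also, (2.1) and $\langle v+Ap,z-p\rangle\ge0$ give
$$\|Az-Ap\|^2\le2\langle Az+v,z-p\rangle\le2RG.$$
Insert these bounds and (3.5) into (3.6), using $\|Ax_t-Az\|^2\le2\|a_t\|^2+2\|Az-Ap\|^2$. We obtain
$$\nu^2\delta^2\le2\nu RG+8\nu R(G+\delta)+4\nu RG.$$
Since $\nu\ge n$, it follows that $\delta^2\le14\rho G+8\rho\delta$. Finally, $8\rho\delta\le\delta^2/2+32\rho^2$ gives (3.3). ∎

**Theorem 3.2.** *Assume* (A1)–(A3). *The output of Algorithm 3.1 has the following properties.*

(a) *We have $G_K\le57KR/n$ and $\|c_K-z_K\|\le57\cdot2^{-K}R$.*

(b) *Suppose that* (A3) *holds with $p=P_\Gamma c_0$. If $K\to\infty$ and $n/K\to\infty$, then the outputs converge strongly to $P_\Gamma c_0$.*

(c) *Suppose that, for some $\alpha\in(0,1)$ and $h>0$,*
$$\|Tx-Ty\|\le\|x-y\|+h\|x-y\|^\alpha\quad\text{for all }x,y\in C. \tag{3.7}$$
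*For large $N$, take $K=\lceil\alpha^{-1}\log_2N\rceil$ and $n=\lfloor N/K\rfloor$. Then at most $N$ evaluations are used and $r(c_K)=O((\log N)^2/N)$, with a constant depending only on $\alpha,h,R$.*

*Proof.* (a) By (3.2) and (3.3),
$$G_{k+1}^2\le G_k^2+112\rho G_k+256\rho^2\le(G_k+56\rho)^2 .$$
Since $G_0\le R/\lambda_0=K\rho$, we get $G_K\le57K\rho$. Multiplying by $\lambda_K$ gives the second bound.

(b) As $\lambda_0=n/K\to\infty$, we have $z_0\to p$. Since $\lambda_0G_0\le R$ and $\lambda_0\rho=R/K$, estimate (3.3) gives
$$\|c_1-z_0\|^2\le28R^2/K+64R^2/K^2\to0.$$
By Lemma 3.1, $\|c_K-p\|\le\|c_1-p\|\to0$.

(c) Put $d=\|c_K-z_K\|$, so that $d\le57RN^{-1/\alpha}$. By (2.2), $r(c_K)\le57KR/n+2d+hd^\alpha$, which gives the claim. ∎

For a Lipschitz mapping, only about $\log L$ stages of this kind are needed. The finer scales can be handled at a geometrically decreasing cost.

**Algorithm 3.3.**

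**Initialization.** Let $T$ be $L$-Lipschitz with $L\ge2$. Choose $n\ge1$, run Algorithm 3.1 with $K=\lceil\log_2L\rceil$, and set $k=K$.

**Step 1.** If $L\lambda_k\le1$, output $c_k$.

**Step 2.** Starting from $c_k$, perform $\lceil12L\lambda_k(k-K+1)\rceil$ steps (2.3) with $F=A+(I-c_k)/\lambda_k$ and $\eta=1/(6L)$. Call the result $c_{k+1}$, increase $k$ by one, and return to Step 1.

**Theorem 3.4.** *Assume* (A1)–(A3), *and let $T$ be $L$-Lipschitz with $L\ge2$. Algorithm 3.3 uses at most $105Kn$ evaluations, and its output $x$ satisfies $r(x)\le202KR/n$.*

*Consequently, for every $N\ge1$, a deterministic method with at most $N$ evaluations achieves*
$$r(x)\le C_0R\min\{N^{-1/2},(\log L)^2/N\},$$
*where $C_0$ is an absolute constant.*

*Proof.* In Step 2 we have $1/\lambda_k<L$. Thus $F$ is $3L$-Lipschitz and $(1/\lambda_k)$-strongly monotone, and $z_k$ is the zero of $F+M$. Put $i=k-K+1$. Lemma 2.3 gives $\delta_k^2\le e^{-2i}G_k^2$. By (3.2), for all indices $k\ge K$ that occur,
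$$G_k^2\le G_K^2\prod_{i\ge1}(1+4e^{-2i})\le2G_K^2 .$$
At termination $L\lambda_k\le1$, so (2.2) and Theorem 3.2(a) yield
$$r(c_k)\le\big(1+(1+L)\lambda_k\big)G_k\le\tfrac52\sqrt2\,G_K\le202KR/n .$$

Each step (2.3) uses two evaluations. The total cost of Step 2 is therefore at most
$$26L\lambda_K\sum_{i\ge1}i\,2^{1-i}=104L\lambda_K\le104n .$$
This proves the first assertion. For $N\ge105K$, the choice $n=\lfloor N/(105K)\rfloor$ gives $r(x)=O(K^2R/N)$.

Next consider Mann's iteration $x_{t+1}=\frac12(x_t+J_MTx_t)$ with $x_0=c_0$. By (A3),
$$\|x_{t+1}-p\|^2\le\|x_t-p\|^2-\tfrac14r(x_t)^2.$$
So the best of its first $N$ iterates has residual at most $2R/\sqrt N$. If $N<105K$, this bound is also $O(K^2R/N)$. Choosing the method with the better bound completes the proof. ∎

We now apply these results to split problems. The analysis in [16] uses, in its estimates (3.8) and (3.9), that a solution is fixed by both $S$ and $T$. We make that assumption explicitly, and we do not treat the additional pseudomonotone bifunction of [16]. The mapping $V$ below may be the resolvent of a generalized mixed equilibrium problem, whose fixed points are the equilibria.

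**Corollary 3.5.** *Let $H_1,H_2$ be real Hilbert spaces, $D:H_1\to H_2$ a nonzero bounded linear operator, and $V:H_2\to H_2$ firmly nonexpansive. Let $S:H_1\to H_1$ be nonexpansive, and let $T:H_1\to H_1$ be a continuous quasi-nonexpansive pseudocontraction. Suppose that*
$$\Omega=Fix(S)\cap Fix(T)\cap D^{-1}(Fix(V))\ne\emptyset .$$
*Put $U=I-\|D\|^{-2}D^*(I-V)D$ and $W=(S+T+U)/3$.*

*Then $Fix(W)=\Omega$, and Algorithm 3.1 for $W$ with $M=0$ converges strongly to $P_\Omega c_0$ as $K,n/K\to\infty$. If $T$ is $L$-Lipschitz with $L\ge2$, then Theorem 3.4 bounds the combined residual $\|x-Wx\|$, with $R=\operatorname{dist}(c_0,\Omega)$.*

*Proof.* The mapping $U$ is nonexpansive. Hence $I-W$ is monotone, $\|Wx-p\|\le\|x-p\|$ for $p\in\Omega$, and $W$ is $L$-Lipschitz whenever $T$ is. For $p\in\Omega$,
$$3\langle x-Wx,x-p\rangle\ge\tfrac12\|x-Sx\|^2+\tfrac12\|x-Tx\|^2+\|D\|^{-2}\|Dx-VDx\|^2.$$
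So $Fix(W)=\Omega$, and Theorems 3.2 and 3.4 apply. ∎

## 4. Extremal Examples

We now construct mappings for which the preceding rates cannot be improved. In this section $C_1,C_2,\dots$ denote positive absolute constants.

*Example 4.1.* Fix $N\ge1$ and $\theta\in(0,1/3)$. Put
$$\kappa=1/256,\qquad\chi(s)=(\cosh s)^{-\kappa},\qquad w(s)=4+s.$$
For $u\in[\theta,\infty)^N$, set $\sigma_0=b_0=1$ and $\zeta_0=0$. For $1\le j\le N$, define
$$\sigma_j=\min\{1,u_1,\dots,u_j\},\qquad\zeta_j=-\log\sigma_j,\qquad d_j=\zeta_j-\zeta_{j-1},\qquad b_j=b_{j-1}\chi(d_j),$$
$$g_j(u)=b_{j-1}\int_{\zeta_{j-1}}^{\zeta_j}w(s)\,\chi(s-\zeta_{j-1})\,ds. \tag{4.1}$$

The mapping $g=(g_1,\dots,g_N)$ is continuous and nonnegative, and $g_j$ depends only on $u_1,\dots,u_j$. Moreover, $g_j>0$ exactly when $u_j<\sigma_{j-1}$, and in that case $\sigma_j=u_j$. In particular, $g(u)=0$ if and only if $u_j\ge1$ for all $j$.

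The weight $w$ produces a total mass of order $(\log\theta)^2$. The damping factors $b_j$ keep $\|g\|^2$ below a constant multiple of the mass, which will give quasi-nonexpansiveness.

**Lemma 4.1.** *The mapping $-g$ is monotone and $C_1\theta^{-2}$-Lipschitz on $[\theta,\infty)^N$.*

*Proof.* The hyperplanes $u_i=u_j$ and $u_i=1$ divide $(\theta,\infty)^N$ into finitely many open cells, and $g$ is smooth on each. By continuity and integration along generic segments, it suffices to check the derivative in each cell.

Indices with $d_j=0$ have $g_j=0$ throughout the cell and do not affect the other components. We delete them and relabel, so that $\sigma_j=u_j$ for all remaining $j$.

Let a dot denote differentiation in a direction $v$. Put
$$\xi_j=\dot\zeta_j=-v_j/\sigma_j,\qquad\beta_j=\dot b_j/b_j,\qquad a_j=b_jw(\zeta_j),$$
with $\xi_0=\beta_0=0$. Since $\chi'=-\kappa\chi\tanh$, differentiation gives
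$$\dot g_j=a_j\xi_j-a_{j-1}\xi_{j-1}+g_j\beta_{j-1}+e_j\xi_{j-1},\qquad\text{where }0\le e_j\le\kappa g_j, \tag{4.2}$$
$$\beta_j=\beta_{j-1}-\kappa\tanh(d_j)\,(\xi_j-\xi_{j-1}). \tag{4.3}$$

*Lipschitz bound.* Put $\bar w=4+\log(1/\theta)$. Then $a_j\le\bar w$ and $\|g\|\le\sum g_j\le\bar w^2$. Since $\sum d_j\le\bar w$, equation (4.3) gives $|\beta_j|\le2\bar w\|\xi\|$. By (4.2),
$$\|\dot g\|\le5\bar w^3\|\xi\|\le5\bar w^3\theta^{-1}\|v\|\le C_1\theta^{-2}\|v\|.$$

*Monotonicity.* We must show that $E=-\langle\dot g,v\rangle=\sum\sigma_j\xi_j\dot g_j$ is nonnegative. Put
$$W_j=\sigma_ja_j,\qquad y_j=\sqrt{W_j}\,\xi_j,\qquad B_j=\sqrt{W_j}\,\beta_j,\qquad t_j=1-e^{-d_j/8}.$$
The definitions give $|\log(a_j/a_{j-1})|\le d_j/4$ and $g_j\le a_{j-1}d_je^{d_j/4}$. Consequently,
$$\max\Big\{\sqrt{\frac{W_j}{W_{j-1}}},\ \frac{\sigma_ja_{j-1}}{\sqrt{W_jW_{j-1}}}\Big\}\le e^{-3d_j/8}\le1-t_j,\qquad\frac{\sigma_jg_j}{\sqrt{W_jW_{j-1}}}\le d_je^{-d_j/8}\le8t_j .$$
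Hence (4.2) yields
$$E\ge\sum_j\Big(y_j^2-(1-t_j)|y_jy_{j-1}|-8t_j|y_jB_{j-1}|-8\kappa t_j|y_jy_{j-1}|\Big). \tag{4.4}$$

Let $Y=\sum t_j(y_j^2+y_{j-1}^2)$. Since $y_0=0$, the first two terms in (4.4) sum to at least $Y/2$. The last term sums to at least $-4\kappa Y$.

For the third term, use $\tanh d_j\le\min\{1,d_j\}\le9t_j$ in (4.3) to get
$$|B_j|\le(1-t_j)|B_{j-1}|+9\kappa t_j(|y_j|+|y_{j-1}|).$$
By convexity of the square,
$$B_j^2\le(1-t_j)B_{j-1}^2+162\kappa^2t_j(y_j^2+y_{j-1}^2).$$
Summing and using $B_0=0$ gives $\sum t_jB_{j-1}^2\le162\kappa^2Y$. The Cauchy–Schwarz inequality then gives $\sum t_j|y_jB_{j-1}|\le13\kappa Y$. Therefore $E\ge(\frac12-108\kappa)Y\ge0$. ∎

**Lemma 4.2.** *For every $u\in[\theta,\infty)^N$, the vector $g=g(u)$ satisfies:*

(a) $\|g\|\le C_2\log(1/\theta)$;

(b) $\|g\|^2\le C_3\sum_jg_j(1-u_j)$;

(c) *if $\min_ju_j\le3\theta$, then* $\displaystyle\|g\|\ge\min\Big\{1,\frac{(\log3\theta)^2}{4\sqrt N}\Big\}$.

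*Proof.* Put $\tau_j=\min\{1,d_j\}$, $m_j=g_1+\dots+g_j$, $m_0=0$ and $m=m_N$.

The function $(1+s/4)\chi(s)$ is bounded and integrable on $[0,\infty)$, and $\chi\ge3/4$ on $[0,1]$. Hence
$$3b_{j-1}\tau_j\le g_j\le C_4b_{j-1}w(\zeta_{j-1})\tau_j. \tag{4.5}$$
Also $\chi$ is decreasing, and $1-\chi(s)\sim\kappa s^2/2$ as $s\to0$. With $1-\chi(s)\le\min\{1,s^2\}$, this gives
$$C_5^{-1}b_{j-1}\tau_j^2\le b_{j-1}-b_j\le b_{j-1}\tau_j^2. \tag{4.6}$$
In the integrals defining $g_1,\dots,g_j$, the factor multiplying $w$ lies between $b_j$ and $1$. Therefore
$$\tfrac12b_j\big(w(\zeta_j)^2-16\big)\le m_j\le4\zeta_j+\tfrac12\zeta_j^2. \tag{4.7}$$

(a) By (4.7), $b_{j-1}w(\zeta_{j-1})^2\le16+2m$. Combining this with (4.5) and (4.6) gives
$$g_j^2\le C_4^2C_5(b_{j-1}-b_j)(16+2m).$$
Summing, we obtain $\|g\|^2\le C_6(1+m)$. Since $\zeta_N\le\log(1/\theta)$, the upper bound in (4.7) proves (a).

(b) We also have $\|g\|^2\le m^2$, so $\|g\|^2\le C_7\min\{m,m^2\}$. The upper bound in (4.7) implies $1-\sigma_j\ge\frac19\min\{1,m_j\}$. As $u_j=\sigma_j$ whenever $g_j>0$,
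$$\sum_jg_j(1-u_j)\ge\frac19\sum_jg_j\min\{1,m_j\}\ge\frac19\int_0^m\min\{1,s\}\,ds\ge\frac1{18}\min\{m,m^2\}.$$
This proves (b).

(c) We distinguish two cases.

**Case 1.** Suppose that $b_N\ge1/2$. Then (4.7) gives $m\ge\zeta_N^2/4\ge(\log3\theta)^2/4$. The claim follows from $\|g\|\ge m/\sqrt N$.

**Case 2.** Suppose that $b_N<1/2$, and let $l$ be the first index with $b_l<1/2$. By (4.6) and (4.5),
$$\frac12<1-b_l\le\sum_{j\le l}b_{j-1}\tau_j^2\le2\sum_{j\le l}b_{j-1}^2\tau_j^2\le\frac29\|g\|^2 .$$
Thus $\|g\|\ge1$. ∎

**Theorem 4.2.** *Let $C=\{x\in\ell_2:x_k\ge0\text{ for all }k\}$, $M=N_C$, $c_0=0$ and $R>0$. Fix any method that uses fewer than $N$ evaluations, and let $x$ denote its output.*

(a) *For every $L\ge2$ there is an $L$-Lipschitz quasi-nonexpansive pseudocontraction $T:C\to C$, with $\operatorname{dist}(0,Fix(T))\le R$, such that with probability at least $1/2$*
$$\|x-Tx\|\ge c\,R\min\{N^{-1/2},(\log L)^2/N\}.$$
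*Here $c>0$ is an absolute constant.*

(b) *Let $\alpha\in(0,1)$ and $h>0$, and let $N$ be large enough in terms of $\alpha,h,R$. There is a quasi-nonexpansive pseudocontraction $T:C\to C$ satisfying* (3.7), *with $\operatorname{dist}(0,Fix(T))\le R$, such that with probability at least $1/2$*
$$\|x-Tx\|\ge c_\alpha R(\log N)^2/N.$$
*Here $c_\alpha>0$ depends only on $\alpha$.*

*For deterministic methods both bounds hold with certainty.*

*Proof.* (a) Put $\theta=1/(3\sqrt L)$ and $\gamma=\min\{2/C_3,\,1/(18C_1)\}$. Let $(f_k)$ be the standard basis of $\ell_2$. For distinct indices $k_1,\dots,k_N$, to be chosen below, define
$$u_j(x)=\theta\Big(1+\frac jN\Big)+\frac{\sqrt N}{R}x_{k_j},\qquad Tx=x+\frac{\gamma R}{\sqrt N}\sum_{j=1}^Ng_j(u(x))f_{k_j}. \tag{4.8}$$

*Properties of $T$.* Since $g\ge0$, the mapping $T$ sends $C$ into $C$. By Lemma 4.1, $A=I-T$ is monotone and $(L/2)$-Lipschitz. Hence $T$ is an $L$-Lipschitz pseudocontraction.

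Its fixed points are the points $p\in C$ with $u_j(p)\ge1$ for all $j$. One of them is $RN^{-1/2}\sum_jf_{k_j}$, which has norm $R$. For every fixed point $p$, Lemma 4.2(b) gives
$$\langle Ax,x-p\rangle\ge\frac{\gamma R^2}{N}\sum_jg_j(1-u_j)\ge\frac{\gamma^2R^2}{2N}\|g\|^2=\frac12\|Ax\|^2 .$$
By (2.1), $T$ is quasi-nonexpansive.

*Choice of the indices.* We may assume that the method produces exactly $N$ points $x^1,\dots,x^N$, the last being its output. Let $T_i$ be defined by (4.8) with the sum restricted to $j\le i$. It depends only on $k_1,\dots,k_i$.

Suppose that $k_1,\dots,k_{i-1}$ have been chosen. Run the method, answering its $l$-th query with $T_lx^l$ for each $l<i$. This determines a random point $x^i\in C$. Since $x^i_k\to0$ almost surely as $k\to\infty$, we can fix a new, nonrandom index $k_i$ with
$$\mathbb P\big(x^i_{k_i}\ge R\theta N^{-3/2}\big)\le\frac1{2N}.$$

With probability at least $1/2$, none of these $N$ events occurs. In that case, for every $i$,
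$$u_i(x^i)<\theta\Big(1+\frac{i+1}N\Big)\le3\theta .$$
For $j>i$, the middle expression is at most $u_j(x^i)$, because $x^i\in C$. So $g_j(u(x^i))=0$ for $j>i$, and $T_ix^i=Tx^i$. The simulated run is therefore a true run of the method on $T$. Lemma 4.2(c) now gives
$$\|x^N-Tx^N\|\ge\frac{\gamma R}{\sqrt N}\min\Big\{1,\frac{(\log L)^2}{16\sqrt N}\Big\}.$$
For a deterministic method each of the $N$ events has probability $0$ or $1$, so none occurs.

(b) Apply (a) with $L=N^{(1-\alpha)/4}$. By Lemma 4.2(a), $\|Ax\|\le C_8R(\log N)/\sqrt N$ on $C$. Together with the Lipschitz bound, this gives
$$\|Ax-Ay\|\le L^\alpha\Big(\frac{2C_8R\log N}{\sqrt N}\Big)^{1-\alpha}\|x-y\|^\alpha .$$
The coefficient tends to $0$ as $N\to\infty$, so (3.7) holds for large $N$. For large $N$, the bound in (a) is also the asserted one. ∎

Theorems 3.4 and 4.2(a) together establish the optimal order (1.2). Theorems 3.2(c) and 4.2(b) establish the order $(\log N)^2/N$ for Hölder mappings.

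Taking $L$ arbitrarily large in Theorem 4.2(a) shows that continuity without a modulus permits no improvement over $N^{-1/2}$. The last example shows that monotonicity of $I-T$ is equally essential.

*Example 4.2.* On the same cone, put $u_0=1$ and $u_j=\sqrt N\,x_{k_j}/R$, and define
$$\tilde g_j=\min\{(u_{j-1}-\tfrac14)_+,\,(1-u_j)_+\},\qquad Tx=x+\frac{R}{2\sqrt N}\sum_{j=1}^N\tilde g_jf_{k_j}.$$
The mapping $T$ is $2$-Lipschitz, and its fixed points are the points with $u_j\ge1$ for all $j$. It is quasi-nonexpansive because $\tilde g_j^2\le\tilde g_j(1-u_j)$.

As in the proof of Theorem 4.2, choose $k_i$ so that, except with probability $1/(2N)$, each of the first $i$ points has $u_i\le1/4$. Outside these events, $\tilde g_j=0$ at $x^i$ for all $j>i$, so the simulated run is a true run. At the output, the first index with $u_j\le1/2$ has $\tilde g_j\ge1/4$.

Hence, with probability at least $1/2$, a method with fewer than $N$ evaluations leaves a residual of at least $R/(8\sqrt N)$. Quasi-nonexpansiveness and Lipschitz continuity alone therefore allow no acceleration.

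## References

[1] A. Alacaoglu, D. Kim and S. J. Wright, *Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity*, arXiv:2402.05071 (2024).

[2] M. Alansari, K. R. Kazmi and R. Ali, *Hybrid iterative scheme for solving split equilibrium and hierarchical fixed point problems*, Optim. Lett. **14** (2020), 2379–2394.

[3] Z. Allen-Zhu, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, Adv. Neural Inf. Process. Syst. **31** (2018).

[4] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[6] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

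[7] L. Chen and L. Luo, *Near-optimal algorithms for making the gradient small in stochastic minimax optimization*, J. Mach. Learn. Res. **25** (2024).

[8] D. Davis and D. Drusvyatskiy, *Complexity of finding near-stationary points of convex functions stochastically*, arXiv:1802.08556 (2018).

[9] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Proc. COLT (2020).

[10] E. Gorbunov, N. Loizou and G. Gidel, *Extragradient method: O(1/K) last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, Proc. AISTATS (2022).

[11] B. Goujaud, A. Taylor and A. Dieuleveut, *Optimal first-order methods for convex functions with a quadratic upper bound*, arXiv:2205.15033 (2022).

[12] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

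[13] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[14] A. Moudafi and P.-E. Maingé, *Towards viscosity approximations of hierarchical fixed-point problems*, Fixed Point Theory Appl. **2006** (2006), Article ID 95453.

[15] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[16] O. K. Oyewole and O. T. Mewomo, *A new inertial-projection method for solving split generalized mixed equilibrium and hierarchical fixed point problems*, Kragujevac J. Math. **48**(2) (2024), 199–223.

[17] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. ICML (2022).

[18] N. Srebro, K. Sridharan and A. Tewari, *Smoothness, low noise and fast rates*, Adv. Neural Inf. Process. Syst. **23** (2010).

[19] Q. Tran-Dinh, *From Halpern's fixed-point iterations to Nesterov's accelerated interpretations for root-finding problems*, Comput. Optim. Appl. **87** (2024), 181–218.

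[20] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[21] T. Yoon and E. K. Ryu, *Accelerated algorithms for smooth convex-concave minimax problems with O(1/k²) rate on squared gradient norm*, Proc. ICML (2021).
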